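\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Mixing Thresholds for Categorical Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs sampling is the basic inference method for Markov random fields, Boltzmann machines with softmax units, and discrete energy-based models. How strong can the interactions be before it stops mixing? Sharp criteria that hold for all external fields are known for binary pairwise models. For larger alphabets or higher-order energies, the available criteria discard the signs of the interactions or stop short of the threshold.

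We prove that, in the worst case over fields, the alphabet costs nothing: a variance or entropy factorization inequality holds if and only if it holds, with the same constant, on every restriction to two letters per site. For an arbitrary energy on $n$ categorical variables we deduce a spectral gap of at least $(1-\lambda)/n$, where $\lambda$ bounds the top eigenvalue of the entrywise $\tanh$ of the discrete Hessian. This bound is attained, and approximate counting is hard for every bound on $\lambda$ above one. For pairwise models of bounded norm we obtain $O(n\log n)$ mixing, independently of the alphabet size. We also determine the exact threshold in the coupling strength on graphs of bounded degree.
\end{abstract}

\section{Introduction}

\subsection{Categorical models and the mixing question}

Labels, tokens, ratings and amino acids are categorical variables, often with large alphabets. A joint model for $n$ of them has the form
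\begin{equation}\label{eq:model}
 \mu(x)=Z^{-1}e^{H(x)},\qquad x\in\Omega=A_1\times\dots\times A_n .
\end{equation}
The Gibbs sampler repeatedly picks a site and redraws its letter from a softmax, namely its conditional law given the other sites. The inequalities that control this chain also matter for learning. They bound the error of a joint distribution by the errors of its conditionals, which are what pseudolikelihood training minimizes \cite{KHR}.

The unary terms of $H$, called fields, usually carry the observed evidence and change from one input to the next. We therefore want a condition on the interactions alone that guarantees mixing for all fields.

\subsection{From weak dependence to an exact threshold}

The problem can be narrowed in three steps.

\medskip\noindent\textbf{Question 1: A curvature condition.}
In Euclidean space, a one-sided eigenvalue bound on the Hessian of a log-density gives a Poincar\'e inequality. Is there such a criterion for an arbitrary categorical model?

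\medskip\noindent\textbf{Question 2: The price of the alphabet.}
A variable with many letters can be perturbed in many directions. Must the admissible interaction strength, or the rate of mixing, get worse as the alphabet grows?

\medskip\noindent\textbf{Question 3: The exact constant.}
Can the guarantee reach the point where inference becomes computationally hard?

\medskip\noindent
We answer the first and third questions positively and the second negatively.

\subsection{The known certificates and the alphabet gap}

Dobrushin's condition and its spectral versions apply to any alphabet \cite{Dob,Hayes,LD}. They use absolute influences, so they miss cancellation. For couplings $\pm\beta/\sqrt n$ with random signs, they require $\beta=O(n^{-1/2})$.

For an Ising model $\mu(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+h^\top\sigma)$, the condition $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ does use cancellation \cite{BB,EKZ,AJKPV22,CE}. It loses a factor of two when the spectrum is symmetric. S.~Wang \cite{SWang} recovered this factor for individually weak couplings. Guo and Zhang obtained the sharp condition $\lambda_{\max}(\tanh J)<1$, with $\tanh$ taken entrywise; see \cite[Remark 1.4]{SWang} and \cite{GSZ}. For binary energies of higher order, the criterion of \cite{AJKPV24} asks that the Hessian norm be below a small absolute constant.

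These sharp results concern binary variables. Two binary variables interact through one number, whereas two categorical variables interact through a matrix, and the fields decide which part of that matrix matters. Sparse graphs present a similar difficulty. Weitz's tree recursion \cite{Weitz}, which gives the exact binary threshold, does not extend directly to three letters.

\subsection{Our answer: two letters per site are enough}

Fix a test function $f$. We write $\mu$ as a mixture of models that have the same interactions, use at most two letters at each site, and all give $f$ the same mean. The variance and entropy of $f$ are then exactly the averages of their values in the components. Passing to the components can only decrease the averaged conditional variances and entropies. So the worst case is binary, and no constant is lost.

On the binary cube, an identity on two-dimensional faces gives the sharp curvature criterion for energies of any order.

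\subsection{Contributions and organization}

\paragraph{Exact alphabet reduction.}
For every distribution and every weighting of blocks, the worst variance and entropy factorization constants over all fields equal those over binary restrictions (Theorem~\ref{thm:reduction}).

\paragraph{A sharp criterion for arbitrary energies.}
If the $\tanh$ of the discrete Hessian has eigenvalues at most $\lambda<1$, the Gibbs sampler has gap at least $(1-\lambda)/n$ (Theorem~\ref{thm:gap}). The alphabets, the order of the interactions and the negative eigenvalues are unrestricted. The binary pairwise case is the result of Guo and Zhang.

\paragraph{Optimal mixing for pairwise models.}
We prove entropy factorization and $O(n\log n)$ mixing up to the spectral threshold, and up to the tree threshold on every bounded-degree graph (Theorem~\ref{thm:pair}). Known hardness results match both thresholds for every alphabet size (Proposition~\ref{prop:sharp}).

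\medskip
Section~\ref{sec:settings} fixes notation and Section~\ref{sec:results} gives the statements. Section~\ref{sec:overview} explains the argument and its applications, and Section~\ref{sec:related} covers earlier work. Full proofs are in the appendices.

\section{Settings}\label{sec:settings}

\subsection{Models, fields, and the Gibbs sampler}

The alphabets $A_i$ in \eqref{eq:model} are finite and $H:\Omega\to\mathbb R$ is arbitrary. One step of the Gibbs sampler chooses $i\in[n]$ uniformly and redraws $x_i$ from $\mu(\cdot\mid x_{-i})$. We write $t_{\rm mix}(\varepsilon)$ for the number of steps needed to come within total variation $\varepsilon$ of $\mu$ from the worst initial state.

A \emph{reweighting} of $\mu$ is a probability measure
\[
 \nu(x)\propto\mu(x)\prod_{i=1}^n r_i(x_i),\qquad r_i\ge0 .
\]
It is \emph{binary} if each of its one-site marginals is supported on at most two letters. Thus reweighting changes the fields and may delete letters.

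\subsection{Mixed differences and curvature}

For $x,y\in\Omega$ and $S\subseteq[n]$, let $x^S$ be $x$ with its letters in $S$ replaced by those of $y$. The discrete Hessian at $x$ toward $y$ is the symmetric $n\times n$ matrix with zero diagonal and entries
\begin{equation}\label{eq:J}
 J(x,y)_{ij}=\tfrac14\bigl[H(x)-H(x^{\{i\}})-H(x^{\{j\}})+H(x^{\{i,j\}})\bigr],\qquad i\ne j .
\end{equation}
It does not depend on the fields. Put $T(x,y)=\tanh J(x,y)$, entrywise, and define
\begin{align*}
 \lambda&=\max_{x,y}\lambda_{\max}(T(x,y)),&
 \lambda_-&=\max_{x,y}\lambda_{\max}(-T(x,y)),\\
 R&=\max_{x,y}\|J(x,y)\|,&
 \delta&=\max_{x,y,i,j}|J(x,y)_{ij}| .
\end{align*}
Here $\|\cdot\|$ is the Euclidean operator norm. All four numbers are nonnegative, and $\delta\le R$.

The norm of a symmetric matrix is at most its largest absolute row sum, and $|u-\tanh u|\le|u|^3/3$. Hence every symmetric $J$ satisfies
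\begin{equation}\label{eq:cubic}
 \lambda_{\max}(\tanh J)\le\lambda_{\max}(J)+\tfrac13\max_i\sum_j|J_{ij}|^3 .
\end{equation}
Each row of $J$ has Euclidean norm at most $\|J\|$, so $\lambda\le R+\delta R^2/3$.

\subsection{Pairwise models}

The model is \emph{pairwise} if $H(x)=\sum_{i<j}W_{ij}(x_i,x_j)+\sum_i b_i(x_i)$. Its graph joins $i$ and $j$ when $W_{ij}\ne0$. Let $W$ be the symmetric block matrix with blocks $W_{ij}$ and zero diagonal blocks. Let $\Pi$ be the orthogonal projection onto vectors that sum to zero in each block. Then $J(x,y)=V^\top WV$, where column $i$ of $V$ equals $(e_{x_i}-e_{y_i})/2$ in block $i$ and vanishes elsewhere. Since $\Pi V=V$ and $\|V\|^2\le1/2$,
\begin{equation}\label{eq:RW}
 R\le\tfrac12\|\Pi W\Pi\| .
\end{equation}

\subsection{Two functionals and the two-letter lemma}

Let $\Phi(t)=t^2$ on $\mathbb R$, or $\Phi(t)=t\log t$ on $[0,\infty)$. For a block $B\subseteq[n]$, set
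\[
 \cE_B^\nu(f)=\E_\nu\Phi(f)-\E_\nu\Phi\bigl(\E_\nu[f\mid x_{B^c}]\bigr).
\]
We write $\Var_B^\nu f$ and $\Ent_B^\nu f$ in the two cases. We omit $B$ when $B=[n]$, which gives the ordinary variance and entropy. For block weights $\alpha_B\ge0$, the \emph{coverage} is $\gamma(\alpha)=\min_i\sum_{B\ni i}\alpha_B$.

\begin{lemma}[Two-letter decomposition]\label{lem:two}
For every probability measure $\mu$ on $\Omega$ and every $f:\Omega\to\mathbb R$, there is a finite convex combination $\mu=\sum_k c_k\nu_k$ of binary reweightings of $\mu$ with $\E_{\nu_k}f=\E_\mu f$ for every $k$.
\end{lemma}

\section{Main results}\label{sec:results}

\subsection{Arbitrary distributions: exact alphabet reduction}

\begin{theorem}[Alphabet reduction]\label{thm:reduction}
Fix a probability measure $\mu$ on $\Omega$, weights $\alpha_B\ge0$, and either choice of $\Phi$. The inequality
\begin{equation}\label{eq:fact}
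 \cE^\nu(f)\le\sum_B\alpha_B\,\cE_B^\nu(f)\qquad\text{for all }f
\end{equation}
holds for every reweighting $\nu$ of $\mu$ if and only if it holds for every binary reweighting.
\end{theorem}

\subsection{Arbitrary energies: the curvature criterion}

\begin{theorem}[Sharp curvature criterion]\label{thm:gap}
If $\lambda<1$, then every $f:\Omega\to\mathbb R$ satisfies
\begin{equation}\label{eq:gap}
 (1-\lambda)\Var^\mu f\le\sum_{i=1}^n\Var^\mu_{\{i\}}f .
\end{equation}
Hence the Gibbs sampler has spectral gap at least $(1-\lambda)/n$. After $k$ steps from $x$, its total variation distance to $\mu$ is at most $\frac12\mu(x)^{-1/2}e^{-k(1-\lambda)/n}$. For arbitrary block weights,
\begin{equation}\label{eq:blockgap}
 \gamma(\alpha)\Var^\mu f\le\frac{1+\lambda_-}{1-\lambda}\sum_B\alpha_B\Var_B^\mu f .
\end{equation}
\end{theorem}

The hypothesis involves only $n\times n$ matrices, whatever the alphabet size. It retains their signs and requires no lower bound on conditional probabilities.

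\subsection{Pairwise energies: entropy and optimal mixing}

\begin{theorem}[Entropy factorization and mixing]\label{thm:pair}
Let $\mu$ be pairwise. Assume one of the following conditions, and define $C$ accordingly.
\begin{enumerate}
\item[(a)] $\lambda<1$. Put $C=\exp(2R/(1-\lambda))$.
\item[(b)] $\rho:=R+\delta R^2/3<1$. Put $C=(1-\rho)^{-2}$.
\item[(c)] The graph has maximum degree at most $\Delta$, where $\Delta\ge3$, and $\theta:=(\Delta-1)\tanh\delta<1$. Put $C=(1-\theta)^{-2\Delta/(\Delta-2)}\le(1-\theta)^{-6}$.
\end{enumerate}
Then, for all $f\ge0$ and all block weights,
\begin{equation}\label{eq:ent}
 \gamma(\alpha)\Ent^\mu f\le C\sum_B\alpha_B\Ent_B^\mu f .
\end{equation}
With $\ell=\log(1+16Rn^2/\varepsilon^2)$, the Gibbs sampler satisfies
\begin{equation}\label{eq:mix}
 t_{\rm mix}(\varepsilon)\le\lceil n\log(2n/\varepsilon)\rceil+\lceil Cn\ell\rceil .
\end{equation}
If the graph is bipartite, alternately resampling its two sides reaches total variation $\varepsilon$ within $2+\lceil C\ell\rceil$ block updates.
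\end{theorem}

None of these bounds depends on the fields or the alphabet sizes. By \eqref{eq:RW}, condition (b) holds whenever
\begin{equation}\label{eq:two}
 \|\Pi W\Pi\|<2-\tfrac23\delta .
\end{equation}
Since $\delta\le R$, it also holds whenever $\|\Pi W\Pi\|\le1.63$, with no assumption on individual couplings.

\subsection{Boundary witnesses: equality and hardness}

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $n\ge2$ and every value of $\lambda$ in $[0,1)$, some model and some nonconstant $f$ attain equality in \eqref{eq:gap}.

Fix an alphabet size $q\ge2$. Unless $\mathsf{NP}=\mathsf{RP}$, neither of the following classes of pairwise models has a fully polynomial randomized approximation scheme (FPRAS) for $Z$:
\begin{enumerate}
\item[(i)] models with $\lambda\le1+\eta$ and $\|\Pi W\Pi\|\le2+2\eta$, for any fixed $\eta>0$;
\item[(ii)] models of maximum degree $\Delta$ with $\delta\le\delta_0$, for any fixed $\Delta\ge3$ and $\delta_0$ with $(\Delta-1)\tanh\delta_0>1$.
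\end{enumerate}
\end{proposition}

Our hypotheses survive conditioning on sites. For $\lambda$ or $\theta$ bounded below one, the reduction from counting to sampling \cite{JVV} therefore gives an FPRAS, provided that the alphabets and $|H|$ are polynomially bounded and $H$ is efficiently computable. So both thresholds are computational thresholds.

\begin{table}[ht]
\centering\small
\caption{Sufficient conditions that hold for all fields. The first two rows concern the spectral gap, and the last two concern $O(n\log n)$ mixing. In the third row, the earlier bound is what the spectral-width method \cite{BB,CE} gives for one-hot vectors.}
\medskip
\begin{tabular}{lll}
\toprule
Models & Earlier certificate & This paper\\
\midrule
binary, any order & $R$ below a small constant \cite{AJKPV24} & $\lambda<1$\\
any alphabet, any order & absolute influences \cite{Dob,Hayes} & $\lambda<1$\\
any alphabet, pairwise, $\delta\to0$ & $\|\Pi W\Pi\|<1$ & $\|\Pi W\Pi\|<2$\\
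any alphabet, pairwise, degree $\Delta$ & $\Delta\tanh\delta<1$ \cite{Dob} & $(\Delta-1)\tanh\delta<1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Why two letters are enough: technical overview}\label{sec:overview}

Changing the field at site $i$ changes its marginal and leaves the conditional laws given $x_i$ intact. As a function of that marginal, the joint law is affine. Prescribing the mean of $f$ cuts the simplex of marginals by one hyperplane, and the vertices of such a slice lie on edges of the simplex. Decomposing into vertices thus leaves two letters at site $i$. Later reweightings cannot restore a deleted letter, so the sites can be treated in turn.

On the cube, we write a centered $f$ as $\sum_i g_i$, where $g_i$ has conditional mean zero at site $i$. By Cauchy--Schwarz, it suffices to prove
\[
 \E f^2\ge(1-\lambda)\sum_i\E g_i^2
\]
for one such representation. We choose the one obtained from the Poisson equation of an auxiliary chain, whose jump rates are square roots of probability ratios. For this choice, the cross term $\E g_ig_j$ is a sum of squares minus a term with coefficient exactly $\tanh J_{ij}$. The calculation takes place on one two-dimensional face. Any positive law on a face is a two-spin Ising model, so the order of the energy plays no role.

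For pairwise energies, the binary reweightings are Ising models. A bound on their covariance for all fields gives entropy factorization by stochastic localization. The curvature criterion supplies this bound in cases (a) and (b), and Weitz's recursion supplies it in case (c). Theorem~\ref{thm:reduction} then returns us to the original alphabets.

\subsection{Applications: spin glasses, additive posteriors, and masked prediction}

\begin{corollary}\label{cor:apps}
\leavevmode
\begin{enumerate}
\item[(i)] Consider the Potts spin glass
\[
 H(x)=\frac{\beta}{\sqrt n}\sum_{i<j}G_{ij}\mathbf 1\{x_i=x_j\}+\sum_i b_i(x_i),\qquad x\in[q]^n,
\]
with independent standard Gaussians $G_{ij}$ and fixed $0\le\beta<1$. With probability $1-o(1)$, we have $t_{\rm mix}(\varepsilon)=O_\beta(n\log(n/\varepsilon))$ simultaneously for all $q$ and all fields.
\item[(ii)] Let $H(x)=-\frac12\|z-\sum_i\phi_i(x_i)\|_2^2+\sum_i b_i(x_i)$, with vectors of any dimension. If $n\ge8$ and $\|\phi_i(a)\|_2^2\le n^{-1/3}$ for all $i,a$, the spectral gap is at least $1/(6n)$.
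\item[(iii)] Let $\mu$ satisfy a condition of Theorem~\ref{thm:pair}. Let $B$ be a random mask that contains each site with probability at least $\gamma>0$. Every distribution $\pi$ on $\Omega$ satisfies
\[
 \KL(\pi\|\mu)\le\frac C\gamma\,\E_B\E_{x\sim\pi}\KL\bigl(\pi(\cdot\mid x_{B^c})\,\|\,\mu(\cdot\mid x_{B^c})\bigr).
\]
\end{enumerate}
\end{corollary}

For $q=2$, part (i) is the range obtained in \cite{SWang}, in a different normalization. Part (ii) covers the posterior of an additive model with Gaussian noise, such as a one-hidden-layer network whose neurons come from a finite dictionary. In the worst case, absolute-influence and spectral-width conditions need squared norms of order $1/n$ there. Part (iii) converts excess loss in predicting a masked block into joint error, with a constant independent of the vocabulary size.

\section{Related work}\label{sec:related}

\subsection{Spectral conditions for Gibbs sampling}

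The spectral-width method began with Bauerschmidt and Bodineau \cite{BB} and was developed in \cite{EKZ,AJKPV22,CE}. Anari, Koehler and Vuong \cite{AKV} refined it and also treated $O(N)$ spins. For the Sherrington--Kirkpatrick model they raised the certified inverse temperature from $1/4$ to about $0.295$. The value $1/2$ was reached in \cite{SWang} and slightly exceeded in \cite{BLO}. The Ising criterion of Guo and Zhang, reported in \cite{SWang} (see also \cite{GSZ}), is the closest predecessor of Theorem~\ref{thm:gap}. Our face calculation belongs to the discrete Bochner method of \cite{BCDP}, which \cite{SWang} also uses.

Higher-order binary models are studied in \cite{ABXY,AJKPV24}. Leake and Li \cite{LL} prove a gap for the $O(N)$ model under a norm bound on the absolute couplings. For two sites, $\lambda$ is the classical Birkhoff contraction coefficient \cite{Birk}. We take the projected norm $\|\Pi W\Pi\|$ from T.~Wang \cite{TWang}, who proves that the deterministic mean-field map contracts when this norm is below $2$.

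\subsection{Sparse models with many states}

Mooij and Kappen \cite{MK} show that $(\Delta-1)\tanh\delta<1$ makes belief propagation converge on any alphabet. For binary models, tree recursions also control the true distribution \cite{Weitz,CLV}. For general alphabets, the counting algorithms of \cite{GK,LY} need weaker interactions than this, and the transfer from trees to graphs in \cite{CLMM} assumes large girth. The recent paper \cite{Multi} treats multi-spin systems under a slack condition. Theorem~\ref{thm:pair}(c) shows that the belief propagation condition above suffices for optimal mixing on every graph. The matching hardness comes from Sly and Sun \cite{SS}.

\subsection{Localization}

Reducing an inequality to extreme points under a moment constraint is the principle behind the localization lemma of convex geometry \cite{LS,FG}. Eldan, Koehler and Zeitouni \cite{EKZ} preserve the mean of a test function while reducing an Ising interaction to rank one. Lemma~\ref{lem:two} applies this principle to the alphabets and leaves the interactions unchanged. Lemmas~\ref{lem:sl} and~\ref{lem:weitz} are forms of known binary results, due to \cite{CE} and \cite{Weitz,CLV} respectively. We include their proofs to make the constants checkable.

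\section{Conclusion}

When a guarantee must hold for all fields, a categorical model has the same factorization constants as its worst binary restriction. This yields a sharp curvature criterion for arbitrary discrete energies. For pairwise models it yields optimal mixing up to both the spectral threshold and the bounded-degree threshold, for every alphabet size.

\appendix

\paragraph{Appendix roadmap.}
Appendix~\ref{app:reduction} proves the alphabet reduction. Appendices~\ref{app:gap} and~\ref{app:pair} treat arbitrary and pairwise energies. Appendix~\ref{app:sharp} proves sharpness and Appendix~\ref{app:apps} proves the applications. Appendix~\ref{app:scope} states the limits of the results.

\section{Proofs for the alphabet reduction}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Fix a site $i$. Let $\mu_i$ be its marginal, let $A$ be the support of $\mu_i$, and put $\varphi(a)=\E_\mu[f\mid x_i=a]$ for $a\in A$. The polytope
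\[
 K=\Bigl\{p\in\mathbb R_{\ge0}^A:\ \sum_a p(a)=1,\ \sum_a p(a)\varphi(a)=\E_\mu f\Bigr\}
\]
contains $\mu_i$. Suppose $p\in K$ has three positive coordinates. Some nonzero $v$ supported on them satisfies $\sum_av(a)=\sum_av(a)\varphi(a)=0$. Then $p\pm\epsilon v\in K$ for small $\epsilon$, so $p$ is not a vertex. Every vertex therefore has at most two positive coordinates.

For $p\in K$, define
\[
 \nu_p=\sum_{a\in A}p(a)\,\mu(\cdot\mid x_i=a).
\]
This is the reweighting of $\mu$ by $p(x_i)/\mu_i(x_i)$, and $\E_{\nu_p}f=\E_\mu f$. The map $p\mapsto\nu_p$ is affine and sends $\mu_i$ to $\mu$. Writing $\mu_i$ as a convex combination of vertices thus decomposes $\mu$ into reweightings that preserve the mean of $f$ and use at most two letters at site $i$.

Apply this step at site $1$, then to each component at site $2$, and so on. A reweighting of a reweighting is a reweighting, and supports never grow. After $n$ rounds all components are binary.
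\end{proof}

\begin{lemma}\label{lem:concave}
For fixed $f$ and $B$, the map $\nu\mapsto\cE^\nu_B(f)$ is concave.
\end{lemma}

\begin{proof}
For a configuration $z$ on $B^c$, put $s_z=\nu(x_{B^c}=z)$ and $u_z=\E_\nu[f\,\mathbf 1\{x_{B^c}=z\}]$. Both are linear in $\nu$, and
\[
 \cE_B^\nu(f)=\E_\nu\Phi(f)-\sum_z s_z\Phi(u_z/s_z),
\]
where terms with $s_z=0$ vanish. The perspective $(s,u)\mapsto s\Phi(u/s)$ of a convex function is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
One direction is immediate. For the other, fix a reweighting $\nu$ and a function $f$, and decompose $\nu=\sum_kc_k\nu_k$ by Lemma~\ref{lem:two}. Each $\nu_k$ is a binary reweighting of $\mu$. Then
\[
 \cE^\nu(f)=\sum_kc_k\,\cE^{\nu_k}(f)
 \le\sum_B\alpha_B\sum_kc_k\,\cE_B^{\nu_k}(f)
 \le\sum_B\alpha_B\,\cE_B^\nu(f).
\]
The equality holds because $\E_{\nu_k}f=\E_\nu f$ for all $k$. The first inequality is the hypothesis, and the second is Lemma~\ref{lem:concave}.
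\end{proof}

\section{Proofs for arbitrary energies}\label{app:gap}

\subsection{The binary cube}

For $u:\{\pm1\}^m\to\mathbb R$, write $\partial_iu(\sigma)=\frac12[u(\sigma^{i\leftarrow+1})-u(\sigma^{i\leftarrow-1})]$. For a strictly positive law $\nu$ on the cube, put
\[
 h_i=\partial_i\log\nu,\qquad \tau_{ij}=\tanh(\partial_i\partial_j\log\nu).
\]
Then $\tau_{ii}=0$, the function $\tau_{ij}$ does not depend on $(\sigma_i,\sigma_j)$, and
\begin{equation}\label{eq:cond}
 \nu(\sigma_i\mid\sigma_{-i})=\frac{e^{\sigma_ih_i}}{2\cosh h_i}.
\end{equation}

\begin{lemma}\label{lem:cube}
Suppose $-\lambda_-I\preceq\tau(\sigma)\preceq\lambda I$ for all $\sigma$, where $\lambda_-\ge0$ and $0\le\lambda<1$. Then $\nu$ satisfies \eqref{eq:gap} and \eqref{eq:blockgap}.
\end{lemma}

\begin{proof}
All expectations are under $\nu$. We may assume that $\E f=0$ and $f\ne0$.

\emph{Step 1: a representation of $f$.}
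Define $Lu=\sum_i\sigma_ie^{-\sigma_ih_i}\partial_iu$. By \eqref{eq:cond},
\[
 \E[v\,Lu]=\sum_i\E[\sech(h_i)\,\partial_iv\,\partial_iu].
\]
So $L$ is self-adjoint, its kernel consists of the constants, and its range is the space of centered functions. Choose $u$ with $Lu=f$, and set
\[
 w_i=e^{-\sigma_ih_i}\partial_iu,\qquad g_i=\sigma_iw_i .
\]
Then $f=\sum_ig_i$ and $g_i^2=w_i^2$. By \eqref{eq:cond}, $\E[g_i\mid\sigma_{-i}]=0$.

\emph{Step 2: an identity on each face.}
Fix $i\ne j$, condition on the other coordinates, and write $(s,t)=(\sigma_i,\sigma_j)$. The conditional law has the form $N^{-1}e^{as+bt+cst}$, with
\[
 h_i=a+ct,\qquad h_j=b+cs,\qquad \tau_{ij}=\tanh c .
\]
On this face $\partial_iu$ depends only on $t$, and $\partial_ju$ only on $s$. We have
\[
 e^{as+bt+cst}\,w_iw_j=e^{-cst}\,\partial_iu(t)\,\partial_ju(s),
 \qquad
 (st+\tanh c)\,e^{-cst}=\frac{st}{\cosh c}.
\]
The conditional expectation of $g_ig_j+\tau_{ij}w_iw_j=(st+\tanh c)w_iw_j$ is therefore
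\[
 \frac1{N\cosh c}\Bigl(\sum_t t\,\partial_iu(t)\Bigr)\Bigl(\sum_s s\,\partial_ju(s)\Bigr)
 =\frac{4(\partial_i\partial_ju)^2}{N\cosh c}.
\]
Averaging over faces gives
\begin{equation}\label{eq:face}
 \E[g_ig_j]=K_{ij}-\E[\tau_{ij}w_iw_j],\qquad K_{ij}\ge0 .
\end{equation}

\emph{Step 3: single sites.}
Let $S=\sum_i\E g_i^2$ and $K=\sum_{i\ne j}K_{ij}$. Summing \eqref{eq:face},
\begin{equation}\label{eq:bochner}
 \E f^2=S+K-\E[w^\top\tau w]\ge K+(1-\lambda)S .
\end{equation}
Since $\E[g_i\mid\sigma_{-i}]=0$, Cauchy--Schwarz gives
\[
 \E f^2=\sum_i\E\bigl[(f-\E[f\mid\sigma_{-i}])\,g_i\bigr]
 \le\Bigl(\sum_i\Var^\nu_{\{i\}}f\Bigr)^{1/2}S^{1/2}.
\]
Inserting $S\le\E f^2/(1-\lambda)$ proves \eqref{eq:gap}.

\emph{Step 4: blocks.}
Let $\gamma=\gamma(\alpha)>0$. We may assume that $\sum_{B\ni i}\alpha_B=\gamma$ for every $i$. Indeed, replace each block by a random subset that keeps site $i$ with probability $\gamma/\sum_{B\ni i}\alpha_B$. This does not increase the right side of \eqref{eq:blockgap}, because $\Var_B^\nu f$ is nondecreasing in $B$.

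Put $g_B=\sum_{i\in B}g_i$. Then $\sum_B\alpha_Bg_B=\gamma f$ and $\E[g_B\mid\sigma_{B^c}]=0$. By \eqref{eq:face},
\[
 \E g_B^2\le\sum_{i,j\in B,\ i\ne j}K_{ij}+(1+\lambda_-)\sum_{i\in B}\E g_i^2 .
\]
Each pair of sites lies in blocks of total weight at most $\gamma$. With $\kappa=(1+\lambda_-)/(1-\lambda)\ge1$, inequality \eqref{eq:bochner} gives
\[
 \sum_B\alpha_B\E g_B^2\le\gamma\,[K+(1+\lambda_-)S]\le\gamma\kappa\,\E f^2 .
\]
Cauchy--Schwarz now yields
\[
 \gamma\,\E f^2=\sum_B\alpha_B\E[fg_B]
 \le\Bigl(\sum_B\alpha_B\Var_B^\nu f\Bigr)^{1/2}\bigl(\gamma\kappa\,\E f^2\bigr)^{1/2},
\]
which is \eqref{eq:blockgap}.
\end{proof}

\subsection{General alphabets}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\nu$ be a binary reweighting of $\mu$. Since $\mu>0$, its support is a product of sets of size one or two. Discard the sites with one letter and label the remaining pairs by $\pm1$. Discarding sites does not decrease the coverage, and if none remain there is nothing to prove.

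On the resulting cube, $\log\nu$ differs from $H$ by a sum of unary terms. Let $x,y\in\Omega$ correspond to $\sigma$ and $-\sigma$. By \eqref{eq:J},
\[
 \partial_i\partial_j\log\nu(\sigma)=\sigma_i\sigma_jJ(x,y)_{ij}.
\]
Since $\tanh$ is odd, $\tau(\sigma)$ is a principal submatrix of $T(x,y)$ conjugated by a diagonal sign matrix. So Lemma~\ref{lem:cube} applies to $\nu$, and Theorem~\ref{thm:reduction} gives \eqref{eq:gap} and \eqref{eq:blockgap} for $\mu$.

The Gibbs kernel is an average of orthogonal projections in $L^2(\mu)$, so it is positive semidefinite. Its Dirichlet form is $n^{-1}\sum_i\Var^\mu_{\{i\}}f$. It therefore contracts centered functions by the factor $1-(1-\lambda)/n$. Apply this to $\mathbf 1_x/\mu(x)-1$, whose $L^2(\mu)$ norm is at most $\mu(x)^{-1/2}$, to obtain the total variation bound.
\end{proof}

\section{Proofs for pairwise energies}\label{app:pair}

For a symmetric $J$ with zero diagonal, let $\nu_{J,h}(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+h^\top\sigma)$ on $\{\pm1\}^m$. Applying Lemma~\ref{lem:cube} to $f=v^\top\sigma$, for which $\Var_{\{i\}}f\le v_i^2$, gives
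\begin{equation}\label{eq:cov}
 \lambda_{\max}(\tanh J)\le\lambda<1
 \quad\Longrightarrow\quad
 \|\Cov(\nu_{J,h})\|\le\frac1{1-\lambda}\ \text{ for all }h .
\end{equation}

\subsection{From covariance to entropy}

\begin{lemma}\label{lem:sl}
Suppose $\|J\|\le R$ and $\|\Cov(\nu_{sJ,h})\|\le\chi(s)$ for all $h$ and $s\in[0,1]$, with $\chi$ continuous. Then every $\nu_{J,h}$ satisfies \eqref{eq:ent} with $C=\exp\bigl(2R\int_0^1\chi(s)\,ds\bigr)$.
\end{lemma}

\begin{proof}
By continuity we may assume $f>0$. Put $\nu=\nu_{J,h}$ and $P=J+RI$, so that $0\preceq P\preceq2RI$. Draw $\sigma\sim\nu$ and observe $Y_t=tP^{1/2}\sigma+\xi_t$, where $\xi$ is an independent Brownian motion. The posterior at time $t$ is
\[
 \nu_t(\sigma)\propto\nu(\sigma)\exp\bigl(Y_t^\top P^{1/2}\sigma-\tfrac t2\sigma^\top P\sigma\bigr).
\]
Since $\|\sigma\|_2^2$ is constant, $\nu_t$ is an Ising model with interaction $(1-t)J$. Also $\E\nu_t=\nu$.

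The process $M_t=\E_{\nu_t}f$ is a martingale, bounded above and away from zero. It satisfies $dM_t=\Cov_{\nu_t}(f,\sigma)^\top P^{1/2}d\tilde\xi_t$, where $\tilde\xi$ is the innovation Brownian motion. Let
\[
 D(t)=\E\Ent^{\nu_t}f=\E_\nu[f\log f]-\E[M_t\log M_t].
\]
It\^o's formula gives
\begin{equation}\label{eq:ito}
 D'(t)=-\frac12\E\frac{\|P^{1/2}\Cov_{\nu_t}(f,\sigma)\|_2^2}{M_t}
 \ge-R\,\E\frac{\|\Cov_{\nu_t}(f,\sigma)\|_2^2}{M_t}.
\end{equation}
The Hessian of the log-Laplace transform of $\nu_t$ is the covariance of a model with shifted fields. Hence
\[
 \log\E_{\nu_t}e^{v^\top(\sigma-\E_{\nu_t}\sigma)}\le\tfrac12\chi(1-t)\|v\|_2^2 .
\]
The entropy variational inequality, applied to the density $f/M_t$, yields
\[
 \frac{v^\top\Cov_{\nu_t}(f,\sigma)}{M_t}\le\frac{\Ent^{\nu_t}f}{M_t}+\tfrac12\chi(1-t)\|v\|_2^2 .
\]
Optimizing over $v$ gives $\|\Cov_{\nu_t}(f,\sigma)\|_2^2\le2\chi(1-t)M_t\Ent^{\nu_t}f$. By \eqref{eq:ito}, $D'(t)\ge-2R\chi(1-t)D(t)$, and so $D(0)\le CD(1)$.

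The measure $\nu_1$ is a product, so it satisfies Shearer's inequality
\[
 \gamma(\alpha)\Ent^{\nu_1}f\le\sum_B\alpha_B\Ent_B^{\nu_1}f .
\]
To verify this, normalize $f$ to be a density. Let $k_i$ be the expected divergence of the conditional law of $\sigma_i$ given $\sigma_{<i}$ under $f\nu_1$ from the $i$th factor of $\nu_1$. The chain rule gives $\Ent^{\nu_1}f=\sum_ik_i$. It also gives $\Ent_B^{\nu_1}f\ge\sum_{i\in B}k_i$, because conditioning further on $\sigma_{B^c}$ can only increase each term, by convexity.

Finally, take expectations in Shearer's inequality and use $\E\Ent_B^{\nu_1}f\le\Ent_B^\nu f$, which follows from Lemma~\ref{lem:concave}.
\end{proof}

\subsection{Covariance along the temperature path}

\begin{lemma}\label{lem:scale}
If $\lambda_{\max}(\tanh J)\le\lambda<1$, then $\lambda_{\max}(\tanh(sJ))\le\lambda$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
The zero diagonal forces $\lambda\ge0$, which settles $s=0$. For $0<s\le1$, let $F(z)=\tanh(s\artanh z)$. The function $\artanh$ maps the upper half-plane into the strip $0<\operatorname{Im}z<\pi/2$. Multiplication by $s$ preserves this strip, and $\tanh$ maps it into the upper half-plane. Moreover, $F$ is real analytic on $(-1,1)$ and $F(0)=0$.

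By the Nevanlinna--L\"owner representation \cite[Section V.4]{Bhatia}, any such function equals $\int_{-1}^1z(1-uz)^{-1}\,d\omega(u)$ for a finite positive measure $\omega$. Since $F$ is odd, for $|z|<1$,
\[
 F(z)=\sum_{k\text{ odd}}c_kz^k,\qquad c_k=\int u^{k-1}\,d\omega(u)\ge0 .
\]
Let $T=\tanh J$, and write $T^{\circ k}$ for its entrywise power. The matrix $\lambda I-T$ is positive semidefinite. For odd $k$, its $k$th entrywise power is $\lambda^kI-T^{\circ k}$, because $T$ has zero diagonal. This power is positive semidefinite by the Schur product theorem. Therefore
\[
 \tanh(sJ)=\sum_{k\text{ odd}}c_kT^{\circ k}\preceq F(\lambda)I\preceq\lambda I .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weitz}
Suppose the graph of $J$ has maximum degree at most $\Delta$, that $|\tanh J_{ij}|\le t$ for all $i,j$, and that $(\Delta-1)t<1$. Then
\[
 \|\Cov(\nu_{J,h})\|\le\frac{1+t}{1-(\Delta-1)t}\quad\text{for all }h .
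\]
\end{lemma}

\begin{proof}
Let $L_i=\artanh\E_{\nu_{J,h}}\sigma_i$. Let $k_1,\dots,k_d$ be the neighbors of $i$. Let $Z_-(\cdot)$ be the partition function of the model with $i$ deleted, as a function of its fields. Put
\[
 h^{(l)}=h_{-i}+\sum_{p<l}J_{ik_p}e_{k_p}-\sum_{p>l}J_{ik_p}e_{k_p}.
\]
Telescoping the odds of $\sigma_i$ gives
\[
 L_i=h_i+\frac12\sum_{l=1}^d\log\frac{Z_-(h^{(l)}+J_{ik_l}e_{k_l})}{Z_-(h^{(l)}-J_{ik_l}e_{k_l})}
 =h_i+\sum_{l=1}^d\artanh\bigl(\tanh J_{ik_l}\,\tanh L^{(l)}\bigr),
\]
where $\tanh L^{(l)}$ is the mean of $\sigma_{k_l}$ in the deleted model with fields $h^{(l)}$. For $|a|<1$, the map $L\mapsto\artanh(a\tanh L)$ is $|a|$-Lipschitz. Thus
\[
 \|\nabla_hL_i\|_1\le1+t\sum_{l=1}^d\|\nabla_hL^{(l)}\|_1 .
\]
Each $k_l$ has degree at most $\Delta-1$ after the deletion. Induction on the number of vertices gives $\|\nabla_hL_i\|_1\le(1-(\Delta-1)t)^{-1}$ at every vertex of degree at most $\Delta-1$. One more use of the recursion gives, at every vertex,
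\[
 \|\nabla_hL_i\|_1\le1+\frac{\Delta t}{1-(\Delta-1)t}=\frac{1+t}{1-(\Delta-1)t}.
\]
Since $\Cov(\sigma_i,\sigma_j)=\sech^2(L_i)\,\partial L_i/\partial h_j$, this bounds every absolute row sum of the covariance matrix.
\end{proof}

\subsection{Entropy factorization and mixing}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
\emph{Step 1: entropy.}
A binary reweighting of a pairwise model is an Ising model $\nu_{J,h}$ on its free sites, where $J$ is a principal submatrix of some $J(x,y)$. By Theorem~\ref{thm:reduction}, it suffices to prove \eqref{eq:ent} for these models. We apply Lemma~\ref{lem:sl}.

In case (a), Lemma~\ref{lem:scale} and \eqref{eq:cov} allow $\chi(s)=1/(1-\lambda)$.

In case (b), inequality \eqref{eq:cubic} gives $\lambda_{\max}(\tanh(sJ))\le sR+s^3\delta R^2/3\le s\rho$. So we may take $\chi(s)=1/(1-s\rho)$. Since $R\le\rho$, we get $2R\int_0^1\chi\le-2\log(1-\rho)$.

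In case (c), we have $\|J\|\le\Delta\delta$. Take $\chi(s)$ from Lemma~\ref{lem:weitz} with $t=\tanh(s\delta)$. Changing variables from $s$ to $t$,
\[
 2\Delta\delta\int_0^1\chi(s)\,ds
 =\int_0^{\tanh\delta}\frac{2\Delta\,dt}{(1-t)(1-(\Delta-1)t)}
 =\frac{2\Delta}{\Delta-2}\log\frac{1-\tanh\delta}{1-\theta}\le\log C .
\]

\emph{Step 2: contraction.}
Resampling a block $B$ replaces a density $f$ by $\E_\mu[f\mid x_{B^c}]$. This lowers $\Ent^\mu f$ by exactly $\Ent_B^\mu f$. By convexity of entropy and \eqref{eq:ent} for singletons, a Gibbs step multiplies the divergence to $\mu$ by at most $1-1/(Cn)$.

Suppose the graph is bipartite with sides $B$ and $B^c$, and $B^c$ has just been resampled. Then $\Ent^\mu_{B^c}f=0$, so \eqref{eq:ent} gives $\Ent^\mu f\le C\Ent_B^\mu f$. The next block update multiplies the divergence by at most $1-1/C$.

\emph{Step 3: removing the dependence on fields and alphabets.}
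Fix $o\in\Omega$ and set $U(x)=4\sum_{i<j}J(x,o)_{ij}$. For a pairwise model, $H-U$ is a sum of unary terms. Also $|U(x)|=2|\mathbf 1^\top J(x,o)\mathbf 1|\le2Rn$. So there are probability vectors $p_i$ with
\[
 \mu(x)\ge e^{-4Rn}\prod_ip_i(x_i),\qquad \mu(x_i\mid x_{-i})\le e^{4Rn}p_i(x_i).
\]
Condition on a sequence of updated sites that contains every site. The chain ends at $x$ only if the last update of each site $i$ returns $x_i$. By successive conditioning, this has probability at most $e^{4Rn^2}\prod_ip_i(x_i)\le e^{8Rn^2}\mu(x)$. The divergence to $\mu$ at that time is therefore at most $8Rn^2$.

After $\lceil n\log(2n/\varepsilon)\rceil$ steps, every site has been updated except with probability $\varepsilon/2$. On that event, a further $\lceil Cn\ell\rceil$ steps reduce the divergence to at most $\varepsilon^2/2$. Pinsker's inequality then bounds the total variation by $\varepsilon/2$, which proves \eqref{eq:mix}.

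In the bipartite case, resampling a side is the same as updating its sites one by one. The bound $8Rn^2$ thus holds after two block updates, and Step 2 completes the proof.
\end{proof}

\section{Sharpness via two sites and antiferromagnets}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $H(\sigma)=\artanh(\lambda)\,\sigma_1\sigma_2$ on $\{\pm1\}^n$, whose curvature parameter is $\lambda$. For $f=\sigma_1+\sigma_2$,
\[
 \Var^\mu f=2(1+\lambda),\qquad\sum_i\Var^\mu_{\{i\}}f=2(1-\lambda^2).
\]
So \eqref{eq:gap} is an equality.

For hardness we use the following theorem of Sly and Sun \cite{SS}. If $\Delta\ge3$ and $(\Delta-1)\tanh\delta_0>1$, then unless $\mathsf{NP}=\mathsf{RP}$ there is no FPRAS for
\[
 Z_{\rm Ising}=\sum_{\sigma\in\{\pm1\}^n}\exp\Bigl(-\delta_0\sum_{ij\in E}\sigma_i\sigma_j\Bigr)
\]
on $\Delta$-regular graphs $([n],E)$.

Given such a graph, put $W_{ij}(a,b)=-2\delta_0\mathbf 1\{a=b\}$ on its edges, for $a,b\in[q]$. Give letters $1$ and $2$ field zero, and all other letters field $-M$. The configurations in $\{1,2\}^n$ contribute $e^{-\delta_0|E|}Z_{\rm Ising}\ge e^{-\delta_0\Delta n}$ to $Z$. The others contribute at most $q^ne^{-M}$. With $M=n\log q+\delta_0\Delta n+\log(1/\varepsilon)$, their relative contribution is at most $\varepsilon$. An FPRAS for $Z$ would therefore give one for $Z_{\rm Ising}$.

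On an edge,
\[
 J(x,y)_{ij}=-\tfrac12\delta_0\langle e_{x_i}-e_{y_i},\,e_{x_j}-e_{y_j}\rangle,
\]
so $\delta\le\delta_0$. This proves (ii).

Row sums give $\lambda\le\Delta\delta_0$ and $\|\Pi W\Pi\|\le2\Delta\delta_0$. Since $\Delta\artanh(1/(\Delta-1))\to1$, for large $\Delta$ we can choose $\delta_0$ with
\[
 \artanh\frac1{\Delta-1}<\delta_0<\frac{1+\eta}{\Delta}.
\]
This proves (i).
\end{proof}

\section{Proofs for the applications}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
(i) Let $G$ be the symmetric matrix of the $G_{ij}$, with zero diagonal. With probability $1-o(1)$, we have $\|G\|\le(2+o(1))\sqrt n$ and $\max_{ij}|G_{ij}|=O(\sqrt{\log n})$. This event does not involve $q$ or the fields. Since $W=\beta n^{-1/2}G\otimes I_q$, inequality \eqref{eq:RW} gives $R\le\beta+o(1)$. Also $\delta\le\beta\max_{ij}|G_{ij}|/(2\sqrt n)=o(1)$. Theorem~\ref{thm:pair}(b) applies with $\rho\le\beta+o(1)$.

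(ii) Put $v_i=(\phi_i(x_i)-\phi_i(y_i))/2$, so that $\|v_i\|_2^2\le n^{-1/3}$. For $i\ne j$ we have $J(x,y)_{ij}=-\langle v_i,v_j\rangle$. Thus $J(x,y)$ is the diagonal matrix of the $\|v_i\|_2^2$ minus a Gram matrix. Its largest eigenvalue and the absolute values of its entries are at most $n^{-1/3}$. By \eqref{eq:cubic}, $\lambda\le n^{-1/3}+1/3\le5/6$. Apply Theorem~\ref{thm:gap}.

(iii) Use \eqref{eq:ent} with $f=\pi/\mu$, taking $\alpha$ to be the law of the mask. Then $\Ent^\mu f=\KL(\pi\|\mu)$, and $\Ent_B^\mu f$ is the expected conditional divergence in the statement.
\end{proof}

\section{Sharpness and scope}\label{app:scope}

\paragraph{What is sharp.}
Theorem~\ref{thm:reduction} is exact for each distribution. The constant in \eqref{eq:gap} is optimal for each $\lambda$, and the thresholds $\lambda=1$ and $(\Delta-1)\tanh\delta=1$ are optimal over their model classes. A particular model with particular fields may mix well beyond them. Our results also assume positive weights, so they do not cover hard constraints such as proper colorings.

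\paragraph{What is not proved.}
For higher-order energies we prove a spectral gap, but not $O(n\log n)$ mixing. In terms of $\|\Pi W\Pi\|$ alone, the threshold $2$ is established in the limit $\delta\to0$, by \eqref{eq:two} and the instances of Appendix~\ref{app:sharp}. With unrestricted individual couplings, our results place the threshold for that norm between $1.63$ and $2$. The threshold in $\lambda$ has no such restriction.

\end{document}
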